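# A resolvent proof of regularity for state-constrained semilinear elliptic control problems with sparse controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sparse optimal control problem for a monotone semilinear elliptic equation with bounded measurable coefficients on a Lipschitz domain in dimension two or three. The state satisfies $|y|\le\gamma$, the control is unrestricted, and the cost contains a positive Tikhonov term. Casas and Tröltzsch proved that, if the nonlinearity is bounded at $y=0$ or has the appropriate signs near $y=\pm\gamma$, then every stationary control and its adjoint state belong to $H^1_0(\Omega)\cap L^\infty(\Omega)$, and the multiplier belongs to $H^{-1}(\Omega)$. We prove this under the same assumptions with a resolvent and two test functions, without potential theory. We also shorten the proofs of their first and second order optimality conditions.

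*2020 Mathematics Subject Classification.* 35J61, 49K20, 49N60.

*Key words and phrases.* Optimal control, state constraints, sparse controls, regularity of multipliers, resolvent.

## 1. Introduction

This paper is concerned with the problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\frac12\int_\Omega (y_u-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx+\kappa j(u),\qquad j(u)=\int_\Omega|u|\,dx,
$$

where $y_d\in L^2(\Omega)$, the numbers $\nu,\kappa,\gamma$ are positive,

$$
\mathcal U_{ad}=\{u\in L^2(\Omega): |y_u(x)|\le\gamma\ \ \forall x\in\bar\Omega\},
$$

and the state $y_u$ solves

$$
Ay+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open and bounded, and its boundary $\Gamma$ is Lipschitz. The operator $A$ need not be symmetric. It satisfies, for some $\Lambda>0$,

$$
Ay=-\sum_{i,j=1}^n\partial_{x_j}[a_{ij}\partial_{x_i}y],\qquad a_{ij}\in L^\infty(\Omega),\qquad \sum_{i,j=1}^n a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2. \tag{1.2}
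$$

The function $a$ is measurable in $x$ and of class $C^2$ in $y$. For every $M>0$ there is a constant $C_M$ such that, for almost all $x$,

$$
a(\cdot,0)\in L^2(\Omega),\qquad 0\le\frac{\partial a}{\partial y}(x,y)\le C_M,\qquad \Big|\frac{\partial^2 a}{\partial y^2}(x,y)\Big|\le C_M\quad\text{if }|y|\le M. \tag{1.3}
$$

Assumptions (1.2) and (1.3) are in force throughout.

This is the setting of Casas and Tröltzsch [7]. The multiplier of the state constraint is a measure, so the adjoint state could a priori be unbounded. Their regularity theorem [7, Theorem 3.8] excludes this under a mild condition on $a$, and our main purpose is to give a simpler proof of it.

The proof in [7] continues the work of Casas, Mateos and Vexler [5] and of [6]. It represents the adjoint state by a Green's function, and it uses the fact that the potential of a positive measure is bounded if it is bounded on the support of the measure; see also [12]. It further needs the continuity of potentials off that support, their lower semicontinuity, and the strong maximum principle. The $H^1_0(\Omega)$ regularity then comes from a separate theorem on truncations of solutions with measure data. For the Laplacian, a second approach [1] treats the control problem as a fourth order variational inequality and invokes the interior regularity theory of Frehse [9, 10]. That theory is not available for merely bounded coefficients.

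Our proof uses none of these results. We smooth the part of the adjoint state generated by the multiplier with the resolvent of the linearized *state* operator. By the weak maximum principle, the smoothed function has a one-sided bound on each active set. Testing the adjoint equation with it gives the $H^1_0(\Omega)$ regularity, and testing with its part beyond that bound gives the $L^\infty(\Omega)$ regularity.

The tools themselves are classical. Resolvent regularization of variational inequalities goes back to Brezis and Stampacchia [2], and the truncated test functions to Stampacchia [14]. The sign of local averages of $\Delta y$ at contact points was used for the biharmonic obstacle problem by Caffarelli and Friedman [3]. We do not know of an earlier use of these ideas in the form of Lemma 3.3 below.

In §2 we collect the linear theory that we need. In §3 we derive the optimality system and prove the main result, Theorem 3.2. In §4 we treat the second order sufficient condition. The proofs of Theorems 3.1 and 4.1 are condensed versions of known arguments, and the proof of Theorem 3.2 does not depend on them.

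## 2. Preliminary results

We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The space $C_0(\Omega)$ consists of the continuous functions on $\bar\Omega$ that vanish on $\Gamma$, and $M(\Omega)$ is its dual. Given $c\in L^\infty(\Omega)$ with $c\ge0$, we set

$$
L=A+c,\qquad V=\{z\in H^1_0(\Omega):Az\in L^2(\Omega)\},
$$

$$
b(z,w)=\int_\Omega\Big(\sum_{i,j=1}^n a_{ij}\,\partial_{x_i}z\,\partial_{x_j}w+czw\Big)dx .
$$

Thus $(Lz,w)=b(z,w)$ for $z\in V$ and $w\in H^1_0(\Omega)$. The formal adjoint of $L$ is denoted by $L^*$.

The following standard theorem is needed already to give a meaning to (P) and to its adjoint equation; see [11, Chapter 8] and [14], in particular §9 of the latter.

**Theorem 2.1.**

1. *For $f\in L^2(\Omega)$, the solution $z\in H^1_0(\Omega)$ of $Lz=f$ belongs to $C_0(\Omega)$, and $\|z\|_\infty\le C\|f\|_2$ with $C$ independent of $f$. The same holds for $L^*$. In particular, $V\subset C_0(\Omega)$.*

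2. *For $\mu\in M(\Omega)$, there is a unique $\psi\in L^2(\Omega)$ such that*

$$
(\psi,Lz)=\int_\Omega z\,d\mu\qquad\forall z\in V. \tag{2.1}
$$

*It belongs to $W^{1,p}_0(\Omega)$ for all $1\le p<\frac n{n-1}$ and satisfies*

$$
b(z,\psi)=\int_\Omega z\,d\mu\qquad\forall z\in C_c^\infty(\Omega). \tag{2.2}
$$

We call $\psi$ *the* solution of $L^*\psi=\mu$ with zero boundary values. This is the usual solution by transposition, and it is the one used in the proofs of [7]. For discontinuous coefficients, (2.2) alone need not determine $\psi$; see [13]. If $\mu\in L^2(\Omega)$, then $\psi$ is the variational solution.

We also recall that (1.1) has a unique solution $y_u\in V$ for every $u\in L^2(\Omega)$; see [15, §4.2]. Moreover, $\lambda\in\partial j(u)$ means that $|\lambda|\le1$ a.e. and $\lambda=\operatorname{sign}u$ a.e. on $\{u\ne0\}$.

For $k\ge0$, let

$$
S_k(s)=\operatorname{sign}(s)\max\{|s|-k,0\}.
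$$

If $w\in H^1_0(\Omega)$, then $S_k(w)\in H^1_0(\Omega)$ and $\nabla S_k(w)=\chi_{\{|w|>k\}}\nabla w$; see [11, §7.4]. Since $c\,w\,S_k(w)\ge0$, it follows that

$$
b(w,S_k(w))=b(S_k(w),w)\ge\Lambda\|\nabla S_k(w)\|_2^2. \tag{2.3}
$$

For $t>0$, the Lax–Milgram theorem defines the resolvent

$$
R_t=(I+tL)^{-1}:L^2(\Omega)\longrightarrow V.
$$

The weak maximum principle takes the following form.

**Lemma 2.2.** *If $f\in L^\infty(\Omega)$, then $|R_tf(x)|\le\|f\|_\infty$ for every $x\in\bar\Omega$.*

*Proof.* Put $w=R_tf$ and $k=\|f\|_\infty$. Testing $w+tLw=f$ with $S_k(w)$ and using (2.3), we get

$$
\|S_k(w)\|_2^2\le(w-f,S_k(w))=-t\,b(w,S_k(w))\le0.
$$

Hence $|w|\le k$ almost everywhere, and everywhere by continuity. $\square$

## 3. First order optimality conditions and regularity

From now on, $\bar u\in\mathcal U_{ad}$ has the state $\bar y$, and $L$ and $b$ are formed with

$$
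c=\frac{\partial a}{\partial y}(\cdot,\bar y).
$$

We denote by $B$ the closed ball of radius $\gamma$ centered at zero in $C_0(\Omega)$. Local solutions are understood in the sense of $L^2(\Omega)$.

The optimality system is that of [7, Theorem 3.4]. We derive it by taking the state as the unknown, as is done for linear equations in [1]. The feasible set is then convex and has the Slater point $y=0$; compare [7, Theorem 3.3].

**Theorem 3.1.** *If $\bar u$ is a local solution of* (P)*, then there exist $\bar\lambda\in\partial j(\bar u)$, $\bar\mu\in M(\Omega)$ and $\bar\varphi\in W_0^{1,p}(\Omega)$, for all $1\le p<\frac n{n-1}$, such that*

$$
L^*\bar\varphi=\bar y-y_d+\bar\mu\ \text{ in }\Omega,\qquad\bar\varphi=0\ \text{ on }\Gamma, \tag{3.1}
$$

$$
\int_\Omega(y-\bar y)\,d\bar\mu\le0\qquad\forall y\in B, \tag{3.2}
$$

$$
\bar\varphi+\nu\bar u+\kappa\bar\lambda=0. \tag{3.3}
$$

*Proof.* Let $z\in V$ satisfy $\bar y+z\in B$. For $0<s\le1$, the control $u_s=A(\bar y+sz)+a(\cdot,\bar y+sz)$ is feasible, and $u_s=\bar u+sLz+O(s^2)$ in $L^2(\Omega)$ by (1.3). Since $j$ is convex and Lipschitz, we have for small $s$

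$$
0\le\frac{J(u_s)-J(\bar u)}{s}\le(\bar y-y_d,z)+\nu(\bar u,Lz)+\kappa[j(\bar u+Lz)-j(\bar u)]+O(s).
$$

Let $I_B$ be the indicator function of $B$. Letting $s\to0$, we see that $v=0$ minimizes over $L^2(\Omega)$ the convex function

$$
v\longmapsto(\bar y-y_d,L^{-1}v)+\nu(\bar u,v)+\kappa j(\bar u+v)+I_B(\bar y+L^{-1}v).
$$

The first three terms are continuous. The affine map $v\mapsto\bar y+L^{-1}v$ is continuous into $C_0(\Omega)$, and its range contains $0$, where $I_B$ is finite and continuous. Under these conditions the sum and chain rules for convex subdifferentials hold [8, Chapter I, Propositions 5.6 and 5.7]. They provide $\bar\lambda\in\partial j(\bar u)$ and $\bar\mu\in\partial I_B(\bar y)$ such that

$$
(\bar y-y_d,z)+\int_\Omega z\,d\bar\mu+(\nu\bar u+\kappa\bar\lambda,Lz)=0\qquad\forall z\in V.
$$

The inclusion for $\bar\mu$ is (3.2). By Theorem 2.1, the function $\bar\varphi=-\nu\bar u-\kappa\bar\lambda$ solves (3.1) and has the stated regularity. $\square$

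We record the usual consequence of (3.2). Let $\bar\mu=\bar\mu^+-\bar\mu^-$ be the Jordan decomposition. Taking the supremum over $y\in B$ gives $\gamma\|\bar\mu\|_{M(\Omega)}\le\int_\Omega\bar y\,d\bar\mu$, that is,

$$
\int_\Omega(\gamma-\bar y)\,d\bar\mu^++\int_\Omega(\gamma+\bar y)\,d\bar\mu^-\le0.
$$

Both integrands are nonnegative. Therefore

$$
\bar y=\gamma\quad\bar\mu^+\text{-a.e.},\qquad\bar y=-\gamma\quad\bar\mu^-\text{-a.e.} \tag{3.4}
$$

We come to the main result, which is [7, Theorem 3.8]. Local optimality of $\bar u$ is not required.

**Theorem 3.2.** *Let $\bar u\in\mathcal U_{ad}$ satisfy* (3.1)–(3.3) *with $\bar\lambda\in\partial j(\bar u)$ and $\bar\mu\in M(\Omega)$. Suppose that one of the following conditions holds:*

$$
a(\cdot,0)\in L^\infty(\Omega), \tag{3.5}
$$

$$
\exists\varepsilon\in(0,\gamma):\quad a(x,-s)\le0\le a(x,s)\quad\text{for a.a. }(x,s)\in\Omega\times[\gamma-\varepsilon,\gamma]. \tag{3.6}
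$$

*Then $\bar u,\bar\varphi\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $\bar\mu\in H^{-1}(\Omega)\cap M(\Omega)$.*

The two cases need not be treated separately, because (3.6) implies (3.5). Indeed, by Fubini's theorem there is $s\in[\gamma-\varepsilon,\gamma]$ for which the inequalities in (3.6) hold for almost all $x$. Then (1.3) gives

$$
-C_\gamma\gamma\le a(x,s)-C_\gamma s\le a(x,0)\le a(x,-s)+C_\gamma s\le C_\gamma\gamma .
$$

The theorem rests on the following linear statement.

**Lemma 3.3.** *Let $\bar y\in V\cap B$ and $\bar\mu\in M(\Omega)$ satisfy* (3.4)*, and let $\psi$ be the solution of $L^*\psi=\bar\mu$. If*

$$
g:=\psi+\nu L\bar y\in L^\infty(\Omega),
$$

*then $\psi\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $\|\psi\|_\infty\le\|g\|_\infty$.*

*Proof.* Fix $m>\|g\|_\infty$ and put $\psi_t=R_t\psi\in V$ for $t>0$.

*Step 1. Bounds on the active sets.* The identity $R_t(\bar y+tL\bar y)=\bar y$ gives $R_tL\bar y=(\bar y-R_t\bar y)/t$. Hence

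$$
\psi_t=R_tg-\frac\nu t\,(\bar y-R_t\bar y).
$$

All these functions are continuous, so the equality holds at every point. By Lemma 2.2, $|R_tg|\le m$ and $|R_t\bar y|\le\gamma$. Consequently,

$$
\psi_t\le m\ \text{ on }\{\bar y=\gamma\},\qquad\psi_t\ge-m\ \text{ on }\{\bar y=-\gamma\}.
$$

Together with (3.4), this yields

$$
\int_\Omega\psi_t\,d\bar\mu\le m\|\bar\mu\|_{M(\Omega)}\qquad\text{and}\qquad\int_\Omega S_m(\psi_t)\,d\bar\mu\le0. \tag{3.7}
$$

*Step 2. $\psi\in H^1_0(\Omega)$.* We take $z=\psi_t$ in (2.1). Since $\psi=\psi_t+tL\psi_t$, the first inequality in (3.7) gives

$$
\Lambda\|\nabla\psi_t\|_2^2+\frac1t\|\psi-\psi_t\|_2^2\le b(\psi_t,\psi_t)+t\|L\psi_t\|_2^2=(\psi,L\psi_t)\le m\|\bar\mu\|_{M(\Omega)}.
$$

Thus $\psi_t$ is bounded in $H^1_0(\Omega)$ and converges to $\psi$ in $L^2(\Omega)$ as $t\to0$. Hence $\psi\in H^1_0(\Omega)$.

*Step 3. $|\psi|\le m$.* The function $S_m(\psi_t)\in H^1_0(\Omega)$ is continuous. It has compact support in $\Omega$, because $\psi_t\in C_0(\Omega)$ and $m>0$. Its mollifications converge to it uniformly and in $H^1_0(\Omega)$, so by Step 2 it may be inserted in (2.2). The second inequality in (3.7) gives

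$$
b(S_m(\psi_t),\psi)\le0.
$$

As $t\to0$, the functions $S_m(\psi_t)$ remain bounded in $H^1_0(\Omega)$ and converge to $S_m(\psi)$ in $L^2(\Omega)$. They therefore converge weakly in $H^1_0(\Omega)$. Passing to the limit and using (2.3), we find

$$
\Lambda\|\nabla S_m(\psi)\|_2^2\le b(S_m(\psi),\psi)\le0.
$$

Hence $S_m(\psi)=0$, that is, $|\psi|\le m$. Since $m>\|g\|_\infty$ was arbitrary, the lemma follows. $\square$

*Proof of Theorem 3.2.* As shown above, (3.5) holds in both cases. Then $a(\cdot,\bar y)\in L^\infty(\Omega)$ by (1.3). Let $\varphi_0\in H^1_0(\Omega)\cap C_0(\Omega)$ solve $L^*\varphi_0=\bar y-y_d$. The function $\psi=\bar\varphi-\varphi_0$ is the solution of $L^*\psi=\bar\mu$. From $L\bar y=\bar u-a(\cdot,\bar y)+c\bar y$ and (3.3) we obtain

$$
\psi+\nu L\bar y=-\varphi_0-\kappa\bar\lambda+\nu\,[c\bar y-a(\cdot,\bar y)]\in L^\infty(\Omega). \tag{3.8}
$$

By Lemma 3.3, $\psi$ belongs to $H^1_0(\Omega)\cap L^\infty(\Omega)$, and so does $\bar\varphi$. Now (2.2) shows that $\bar\mu\in H^{-1}(\Omega)$.

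Finally, (3.3) gives $\bar\varphi=-\nu\bar u-\kappa\operatorname{sign}\bar u$ where $\bar u\ne0$, and $|\bar\varphi|\le\kappa$ where $\bar u=0$. In other words, $\bar u=-S_\kappa(\bar\varphi)/\nu$. Hence $\bar u\in H^1_0(\Omega)\cap L^\infty(\Omega)$. $\square$

**Remark 3.4.** Under the assumptions of Theorem 3.2, the proof also gives an explicit bound in which the multiplier does not appear. By (1.3), we have $|c\bar y-a(\cdot,\bar y)|\le|a(\cdot,0)|+C_\gamma\gamma$. Lemma 3.3 and (3.8) then imply

$$
\|\bar\varphi\|_\infty\le2\|\varphi_0\|_\infty+\kappa+\nu\big(\|a(\cdot,0)\|_\infty+C_\gamma\gamma\big).
$$

## 4. Second order optimality conditions

In this section, neither (3.5) nor (3.6) is assumed. As in [7], we require instead that

$$
\frac{\partial^2a}{\partial y^2}(x,\cdot)\ \text{ is uniformly continuous on bounded intervals, uniformly for a.a. }x\in\Omega. \tag{4.1}
$$

Let $\bar u\in\mathcal U_{ad}$ satisfy (3.1)–(3.3) with $\bar\lambda\in\partial j(\bar u)$. For $v\in L^2(\Omega)$, put $z_v=L^{-1}v$ and

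$$
D(v)=(\bar\varphi+\nu\bar u,v)+\kappa j'(\bar u;v),\qquad Q(v)=\int_\Omega\Big\{\Big[1-\bar\varphi\,\frac{\partial^2a}{\partial y^2}(x,\bar y)\Big]z_v^2+\nu v^2\Big\}dx.
$$

The form $Q$ is the second derivative of the Lagrangian of [7]. By (3.3), $D(v)=\kappa[j'(\bar u;v)-(\bar\lambda,v)]$, so $D$ is nonnegative, convex and continuous. The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Omega)$ with

$$
D(v)=0,\qquad\pm z_v\le0\ \text{ on }\{\bar y=\pm\gamma\},\qquad\int_\Omega|z_v|\,d|\bar\mu|=0.
$$

The next result is [7, Theorem 4.4]. We follow the indirect argument of [4, 7], but read all its steps from one inequality.

**Theorem 4.1.** *Assume* (4.1)*, and let $\bar u$ be as above. If $Q(v)>0$ for all $v\in C_{\bar u}\setminus\{0\}$, then there exist $\delta,\varepsilon>0$ such that*

$$
J(\bar u)+\frac\delta2\|u-\bar u\|_2^2\le J(u)\qquad\text{for all }u\in\mathcal U_{ad}\text{ with }\|u-\bar u\|_2\le\varepsilon.
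$$

*Proof.* Otherwise there are $u_k\in\mathcal U_{ad}$ with $0<\rho_k=\|u_k-\bar u\|_2\to0$ and $J(u_k)-J(\bar u)<\rho_k^2/k$. Set

$$
v_k=\frac{u_k-\bar u}{\rho_k},\qquad z_k=\frac{y_{u_k}-\bar y}{\rho_k}.
$$

We may assume that $v_k\rightharpoonup v$ in $L^2(\Omega)$, with $\|v\|_2\le1$.

Subtracting the state equations gives $Az_k+c_kz_k=v_k$ with $0\le c_k\le C_\gamma$. Testing with $z_k$ shows that $z_k$, and hence $Az_k$, is bounded in $L^2(\Omega)$. By Theorem 2.1, $z_k$ is bounded in $C_0(\Omega)$. Taylor's formula and (4.1) now yield

$$
Lz_k=v_k-\rho_kr_k,\qquad\Big\|r_k-\frac12\frac{\partial^2a}{\partial y^2}(\cdot,\bar y)z_k^2\Big\|_\infty\to0.
$$

Thus $Lz_k\rightharpoonup v$ in $L^2(\Omega)$, and Theorem 2.1 implies that $z_k\to z_v$ pointwise and boundedly.

Feasibility gives $\pm z_k\le0$ on $\{\bar y=\pm\gamma\}$. Testing (3.1) with $z_k$ and using (3.4), we obtain

$$
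(\bar y-y_d,z_k)=(\bar\varphi,v_k-\rho_kr_k)+\int_\Omega|z_k|\,d|\bar\mu|.
$$

We expand the two squares in $J(u_k)$, insert this identity, and use $j(u_k)-j(\bar u)\ge\rho_kj'(\bar u;v_k)$. After division by $\rho_k^2/2$, the result is

$$
\frac2{\rho_k}\Big\{D(v_k)+\int_\Omega|z_k|\,d|\bar\mu|\Big\}+\Big[\|z_k\|_2^2-2(\bar\varphi,r_k)+\nu\Big]<\frac2k. \tag{4.2}
$$

By dominated convergence, the square bracket tends to $Q(v)+\nu(1-\|v\|_2^2)$. The two terms in braces are nonnegative, so (4.2) forces both to tend to zero. The weak lower semicontinuity of $D$ and the convergence of $z_k$ then give $v\in C_{\bar u}$. Moreover, (4.2) implies

$$
Q(v)+\nu(1-\|v\|_2^2)\le0.
$$

If $v\ne0$, this contradicts $Q(v)>0$. If $v=0$, it contradicts $\nu>0$. $\square$
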